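\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[vmargin=1in,hmargin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\IG{\mathrm{IG}}
\def\ReLU{\mathrm{ReLU}}
\def\x{\bar{x}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{A Computational Characterization of the\\ Integrated Gradients Attribution Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attribution methods explain the output of a neural network by dividing it among the input features. The Integrated Gradients (IG) method is usually defended on two grounds: it obeys natural axioms, and it is cheap to compute. The natural axioms allow many other methods, and known uniqueness theorems add an axiom closely tailored to IG. We show that the two grounds together determine IG. Consider all methods that are complete, monotone, symmetry-preserving, scale invariant, and unaffected by deleting unused features. Every one of them other than IG is \#P-hard to compute, already on ReLU networks with two hidden layers, where IG takes polynomial time. Every one other than IG also needs exponentially many gradient evaluations for deterministic approximation to a small fixed accuracy, where IG needs a number independent of the dimension. Linearity is not assumed. We derive it, describe all methods that satisfy the five axioms, and show that the attribution to the single model $x_1x_2^2$ decides whether a method is tractable.
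\end{abstract}

\section{Introduction}
Neural networks now make decisions that people are asked to trust, audit or contest, and the parameters of a network say little about why it produced a given output. Attribution methods address this by giving each input feature a share of the output. There is no ground truth against which to test the shares, so methods are often chosen by the axioms they satisfy.

\vspace{2mm}
Integrated Gradients (IG) \cite{STY17} is the best known gradient method chosen in this way. Its original uniqueness claims turned out to be false \cite{LL21,LHR22}, and Lundstrom and Razaviyayn \cite{LR23} replaced them with four characterizations. Each of the four joins common axioms to one far more specific requirement: following a single path, proportionality, symmetric monotonicity, or splitting every monomial as IG does. The common axioms cannot suffice, because the Shapley value satisfies all of them. The first objection raised against the Shapley value in \cite[Remark 5]{STY17} is of a different kind, namely its computational cost. That objection removes one competitor. It leaves open whether some other method obeys the common axioms and is as cheap as IG.

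\vspace{2mm}
We prove that there is no such method. Call a method \emph{admissible} if it satisfies completeness, monotonicity, symmetry-preserving, affine scale invariance and dummy consistency. The first four axioms appear in \cite{LR23}. The fifth says that deleting a feature the model does not use leaves the other attributions unchanged. Our results are as follows, and the last two are the main ones.

\begin{enumerate}
\item Completeness, monotonicity and dummy consistency imply linearity on smooth models.
\item On smooth models, the admissible methods are exactly those that move the features from baseline to input on exchangeable random schedules.
\item An admissible method gives $x_1$ a share of $x_1x_2^2$ between $1/3$ and $1/2$. The share is $1/3$ only for IG, and $1/2$ only for the Shapley value.
\item Every admissible method other than IG is \#P-hard to compute, both on products of linear forms and on ReLU networks with two hidden layers. Unless $\mathrm{P}=\mathrm{NP}$, IG is the only admissible method that runs in polynomial time.
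\item With no complexity assumption, IG is the only admissible method that can be approximated deterministically, to each fixed accuracy, with subexponentially many gradient evaluations.
\end{enumerate}

\noindent The last result has a quantitative form that uses only common axioms from \cite{LR23}, in one fixed dimension: a method that is cheap to approximate must be close to IG.

\section{Related Works}
IG is the Aumann--Shapley method of cost sharing \cite{AS74}. That method has been characterized through proportionality \cite{BH82,MT82} and through symmetric monotonicity \cite{You85b}, and \cite{LR23} carries both results over to neural networks. Young's characterizations \cite{You85a,You85b} avoid linearity, but they do so by computing the one method that the axioms allow. Our axioms allow infinitely many methods, so deriving linearity takes a different argument.

\vspace{2mm}
When linearity is assumed, cost-sharing methods are known to be mixtures of path methods \cite{Wan99,Hai00,Fri04}. Friedman \cite{Fri04} introduced dummy consistency, whose analogue for cooperative games is the null player out property \cite{DH99}. He used it to recover the Aumann--Shapley method, and under anonymity and scale invariance the Shapley--Shubik method, from their values on all two-agent problems. Theorem~\ref{thm:monomial} reduces this to a single problem. Sun and Sundararajan \cite{SS11} showed that the common axioms determine the attributions of sums of multilinear and additively separable functions, and of no others.

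\vspace{2mm}
Hardness is well known for the Shapley value and for SHAP \cite{DP94,VLSS22}. The work closest to ours in aim is that of Barcel\'o, Cominetti and Morgado \cite{BCM25}. They show that a broad family of coalition-based indices is polynomially equivalent to computing expectations. That family contains neither IG nor general path methods. On the positive side, IG can be computed exactly on ReLU networks of fixed depth \cite{ST19} and on polynomial architectures \cite{FYW26}. To our knowledge, no earlier result singles out an attribution method, among all those that satisfy a set of axioms, by its computational cost. Techniques taken from other areas are credited where they are used.

\section{Preliminaries}
This section fixes the notation and the axioms.

\subsection{Baseline Attribution Notation}
A \emph{model} is a locally Lipschitz function $F:\R^n\to\R$, and the number of features $n$ may vary. We write $\x$ for the input, $x'$ for the baseline, and $[x',\x]$ for the box with these opposite corners. The symbols $0$ and $1$ also denote constant vectors, and $\partial_i$ is the partial derivative in feature $i$.

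\vspace{2mm}
A triple $(\x,x',F)$ is \emph{regular} if, for almost every $t\in[0,1]$, $F$ is $C^1$ in a neighborhood of $x'+t(\x-x')$. These are the triples on which we consider IG.\footnote{Existence of the partial derivatives along the segment is not enough. For the median of three features they all vanish on the diagonal, and IG would violate completeness.}

\begin{definition}[Baseline Attribution Method]
A baseline attribution method (BAM) assigns a vector $A(\x,x',F)\in\R^n$ to each triple in a set $D_A$ of regular triples. The set $D_A$ contains every triple, in every dimension, whose model is a polynomial.
\end{definition}

\noindent A method that is also defined on other triples can be restricted to the regular ones. We write $A(F)$ when $\x$ and $x'$ are fixed.

\subsection{The Axioms}
The first axiom asks that the attributions account for the whole change in output.
\begin{enumerate}[series=axioms]
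\item \textit{Completeness}: $\sum_i A_i(\x,x',F)=F(\x)-F(x')$.
\end{enumerate}
The second is axiom 8a of \cite{LR23}, written without derivatives.
\begin{enumerate}[resume=axioms]
\item \textit{Monotonicity}: If $\x_i=x_i'$, then $A_i(\x,x',F)=0$. If $\x_i\neq x_i'$ and $G-F$ is non-decreasing in $x_i$ on $[x',\x]$, then
\[
\frac{A_i(\x,x',F)}{\x_i-x_i'}\le\frac{A_i(\x,x',G)}{\x_i-x_i'}.
\]
\end{enumerate}
Monotonicity compares a feature only with itself. It is much weaker than symmetric monotonicity, which compares per-unit attributions of different features. The next two axioms say that the names and the units of the features do not matter.
\begin{enumerate}[resume=axioms]
\item \textit{Symmetry-Preserving}: If $F$ is unchanged by swapping $x_i$ and $x_j$, $\x_i=\x_j$, and $x_i'=x_j'$, then $A_i(\x,x',F)=A_j(\x,x',F)$.
\item \textit{Affine Scale Invariance (ASI)}: If $T$ replaces one coordinate $x_i$ by $cx_i+d$, where $c\ne0$, then $A(\x,x',F)=A(T\x,Tx',F\circ T^{-1})$.
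\end{enumerate}
The last axiom relates different dimensions.
\begin{enumerate}[resume=axioms]
\item \textit{Dummy Consistency}: Suppose $n\ge2$ and $F$ does not vary in $x_j$. Delete coordinate $j$ from $\x$, $x'$ and $F$, keeping the other coordinates in order. Then the attributions to the remaining features do not change.
\end{enumerate}
Without it, padding the data with a column that the model never reads could change the explanation.

\begin{definition}[Admissible Method]
A BAM is admissible if it satisfies axioms 1--5. Monotonicity is required on all of $D_A$. The other four axioms are required only for polynomial models.
\end{definition}

We also refer to three axioms from \cite{LR23}. \emph{Linearity} says that $A$ is linear in $F$. \emph{Dummy} says that $A_i=0$ when $F$ does not vary in $x_i$. It follows from axioms 1 and 5. \emph{Non-decreasing positivity} (NDP) says that $A\ge0$ when $F$ is non-decreasing along every monotone path from $x'$ to $\x$.

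\subsection{Integrated Gradients and the Shapley Value}
\begin{definition}[Integrated Gradients]
For a regular triple,
\[
\IG_i(\x,x',F)=(\x_i-x_i')\int_0^1\partial_iF\big(x'+t(\x-x')\big)\,dt .
\]
\end{definition}
\noindent The \emph{Shapley value} switches the features from $x_i'$ to $\x_i$ one at a time, in uniformly random order, and gives each feature the expected change it causes. Both methods are admissible.

\section{Deriving Linearity from Monotonicity}
Linearity is usually adopted as an axiom. For our purposes it is redundant.

\begin{theorem}\label{thm:linear}(Linear Representation)
Suppose $A$ satisfies completeness, monotonicity and dummy consistency. For all $\x$, $x'$ and $i$ there is a probability measure $\mu_i$ on $[x',\x]$ such that
\begin{equation}\label{eq:rep}
A_i(\x,x',F)=(\x_i-x_i')\int\partial_iF\,d\mu_i
\end{equation}
whenever $F$ is $C^1$ and $(\x,x',F)\in D_A$. In particular, $A$ satisfies linearity and NDP on these models.
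\end{theorem}

\noindent The theorem fails if the dimension is fixed. For $n=2$, take the coordinatewise median of IG and the two methods that switch the features in a fixed order. This rule satisfies axioms 1--4. With $\x=1$ and $x'=0$, it gives the first feature $1/2$ of $x_1x_2$ and $1/3$ of $x_1x_2^2$, but $0$ of their difference.

\vspace{2mm}
The proof shows that a nonlinear rule cannot be maintained on many overlapping groups of features at once. It is given in Appendix~\ref{app:linear}.

\section{Characterizing Admissible Methods with Random Schedules}
A \emph{schedule} is a probability measure $\nu_j$ on the time interval $[0,1]$. By time $t$, feature $j$ has covered the fraction $G_j(t)=\nu_j([0,t])$ of the way from its baseline to its input value. Write $G_j^{-1}(s)=\inf\{t:G_j(t)\ge s\}$.

\begin{definition}[Schedule Method]
Let $\nu_1,\nu_2,\dots$ be an exchangeable sequence of random schedules, no two of which share an atom, almost surely. Let $u^i(s)\in[0,1]^n$ have $i$th coordinate $s$, and $j$th coordinate $G_j(G_i^{-1}(s))$ for $j\ne i$. The schedule method is
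\begin{equation}\label{eq:schedule}
A^\nu_i(1,0,F)=\E\int_0^1\partial_iF(u^i(s))\,ds .
\end{equation}
For general $\x$ and $x'$, first substitute $x_j=x_j'+(\x_j-x_j')u_j$ in $F$.
\end{definition}

\begin{theorem}\label{thm:schedule}(Schedule Characterization)
Suppose every model in $D_A$ is $C^1$. The following are equivalent:
\begin{enumerate}
\item[i.] $A$ is admissible.
\item[ii.] $A$ is a schedule method.
\end{enumerate}
\end{theorem}

\noindent IG arises when every $\nu_j$ is Lebesgue measure. The Shapley value arises when the $\nu_j$ are point masses at independent uniform times. There are many methods in between. For example, in the \emph{$k$-step method} each feature takes $k$ equal steps at independent uniform times. Appendix~\ref{app:schedule} contains the proof of Theorem~\ref{thm:schedule}.

\section{Characterizing IG with a Single Monomial}
One of the characterizations in \cite{LR23} prescribes the attributions to all monomials. Among admissible methods, one monomial is enough. Define
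\begin{equation}\label{eq:theta}
\theta=A_1(1,0,x_1x_2^2),\qquad \sigma^2=2\theta-\tfrac23 .
\end{equation}
It turns out that $\sigma^2$ is the mean squared gap between two features under the measures in \eqref{eq:rep}.

\begin{theorem}\label{thm:monomial}(Single Monomial Characterization)
Suppose $A$ is admissible. Then $1/3\le\theta\le1/2$, and:
\begin{enumerate}
\item[i.] $\theta=1/3$ if and only if $A=\IG$ on all of $D_A$.
\item[ii.] $\theta=1/2$ if and only if $A$ is the Shapley value on the $C^1$ models in $D_A$.
\end{enumerate}
\end{theorem}

\noindent Thus $\sigma>0$ for every admissible method other than IG. The proof is in Appendix~\ref{app:monomial}.

\section{Characterizing IG with Polynomial-Time Computability}

\subsection{The Dichotomy}
We consider two classes of models with rational parameters. The class $\mathcal P$ consists of polynomials written as formulas in $+$ and $\times$. The class $\mathcal N_L$ consists of ReLU networks with at most $L$ hidden layers. We say that $A$ is \emph{defined on} $\mathcal N_L$ if $D_A$ contains all regular triples with such a model.

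\vspace{2mm}
To \emph{compute} $A$ on a class is to solve the following problem. The input is a regular triple with a model from the class and rational $\x,x'$, an index $i$, and an integer $k$ in unary. The output is a rational number within $2^{-k}$ of $A_i(\x,x',F)$. This makes sense even if the attributions are irrational. Hardness for \#P refers to polynomial-time Turing reductions, and $A$ is fixed in each reduction.

\begin{theorem}\label{thm:dichotomy}(Complexity Dichotomy)
Suppose $A$ is admissible. If $A=\IG$, then $A$ can be computed exactly in polynomial time on $\mathcal P$, and on $\mathcal N_L$ for each fixed $L$. If $A\neq\IG$, then:
\begin{enumerate}
\item[i.] Computing $A$ on $\mathcal P$ is \#P-hard, even for products of linear forms with coefficients in $\{-1,0,1\}$.
\item[ii.] If $A$ is defined on $\mathcal N_2$, computing it there is \#P-hard. Deciding whether $A_1(1,0,F)\ne0$ for $F\in\mathcal N_2$ is NP-hard, even when all weights and biases lie in a finite set that depends only on $A$.
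\end{enumerate}
\end{theorem}

\noindent The last statement rules out polynomial-time approximation within any multiplicative factor, unless $\mathrm P=\mathrm{NP}$. Being close to IG does not help. The $k$-step method has $\theta=\frac13+\frac1{6k}$, and it is \#P-hard for every $k$. The proof of Theorem~\ref{thm:dichotomy} is in Appendix~\ref{app:dichotomy}. The theorem immediately gives the following characterization.

\begin{corollary}\label{cor:poly}(Polynomial-Time Characterization)
Assume $\mathrm P\neq\mathrm{NP}$, and let $A$ be a BAM. The following are equivalent:
\begin{enumerate}
\item[i.] $A$ is admissible and can be computed in polynomial time on $\mathcal P$.
\item[ii.] $A=\IG$ on all of $D_A$.
\end{enumerate}
If $A$ is defined on $\mathcal N_2$, the same holds with $\mathcal N_2$ in place of $\mathcal P$.
\end{corollary}

\subsection{Necessity of the Axioms}
No axiom can be removed from Corollary~\ref{cor:poly}. On polynomial models, each method below differs from IG, runs in polynomial time, and satisfies all five axioms except the one named.
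\begin{itemize}
\item Completeness: take $2\,\IG$.
\item Monotonicity: divide $F(\x)-F(x')$ in proportion to the numbers $\IG_i^2$, and return $0$ if they all vanish.
\item Symmetry-preserving: switch the features in the order $1,\dots,n$.
\item ASI: integrate along the path on which all features move at unit speed until they arrive. This is the serial method of \cite{FM99}.
\item Dummy consistency: average over the $n$ paths that move one feature first and then move the rest along a straight line.
\end{itemize}

\section{Characterizing IG with Gradient Queries}
In practice an attribution method often treats the model as a black box. A \emph{query} at a point of $[0,1]^n$ returns the value and the gradient of $F$ there. Queries may be adaptive, and all other computation is free. Fix $\x=1$ and $x'=0$. Let $\mathcal S_n$ be the set of $C^1$ models whose partial derivatives are $1$-Lipschitz in the root mean square distance:
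\[
|\partial_iF(x)-\partial_iF(z)|\le \|x-z\|_2/\sqrt n\qquad\text{for all $i$ and all }x,z\in[0,1]^n .
\]
For $F\in\mathcal S_n$, the integrand of $\IG_i$ is $1$-Lipschitz in $t$. The midpoint rule with $q$ queries therefore finds every $\IG_i$ to within $1/(4q)$, whatever the dimension.

\vspace{2mm}
The next theorem concerns one fixed dimension and does not assume dummy consistency.

\begin{theorem}\label{thm:query}(Cheap Methods Are Close to IG)
Fix $n\ge3$. Suppose $A(1,0,\cdot)$ satisfies linearity, dummy and NDP on all $C^1$ models with $n$ features, and satisfies completeness and symmetry-preserving on the polynomial ones. Define $\sigma^2$ by \eqref{eq:theta} in dimension $n$. If a deterministic algorithm with at most $q\geq1$ queries finds $A_1(F)$ to within $\varepsilon$ for every $F\in\mathcal S_n$, then
\[
\sup_{F\in\mathcal S_n}\|A(F)-\IG(F)\|_\infty^2\;\le\;\sigma^2\;\le\;22\,\varepsilon+6\sqrt{\frac{\ln q}{n}} .
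\]
\end{theorem}

\noindent The proof is in Appendix~\ref{app:query}. An admissible method defined on all $C^1$ models meets the hypotheses by Theorem~\ref{thm:linear}, and its $\sigma$ does not depend on $n$. Together with Theorem~\ref{thm:monomial}, this gives an unconditional characterization.

\begin{corollary}\label{cor:query}(Gradient Query Characterization)
Suppose $A$ is admissible and is defined on all $C^1$ models. The following are equivalent:
\begin{enumerate}
\item[i.] For each fixed $\varepsilon>0$, a deterministic algorithm approximates $A$ to within $\varepsilon$ in each coordinate on $\mathcal S_n$ with $e^{o(n)}$ queries.
\item[ii.] $A=\IG$ on all of $D_A$.
\end{enumerate}
If $A\ne\IG$, then accuracy $\sigma^2/44$ requires at least $\exp(\sigma^4n/144)$ queries.
\end{corollary}

\section{Conclusion}
Table~\ref{tab:summary} lists the assumptions behind each result that identifies IG.

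\begin{table}[h!]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Assumptions & Thm.~\ref{thm:monomial} & Cor.~\ref{cor:poly} & Cor.~\ref{cor:query} & Thm.~\ref{thm:query}\\
\hline\hline
Completeness & x & x & x & x\\ \hline
Symmetry-Preserving & x & x & x & x\\ \hline
Monotonicity & x & x & x & -\\ \hline
ASI & x & x & x & -\\ \hline
Dummy Consistency & x & x & x & -\\ \hline
Linearity, Dummy, NDP & - & - & - & x\\ \hline
$\theta=1/3$ & x & - & - & -\\ \hline
Polynomial Time & - & x & - & -\\ \hline
Few Gradient Queries & - & - & x & x\\ \hline
\end{tabular}
\caption{The first three columns characterize IG exactly, with Corollary~\ref{cor:poly} assuming $\mathrm P\ne\mathrm{NP}$. The last column bounds the distance to IG for $\x=1$ and $x'=0$.}
\label{tab:summary}
\end{table}

The lower bounds concern high precision, relative error, and deterministic guarantees. They cannot extend to coarse randomized estimates. If $\mu_i$ can be sampled, as it can for the Shapley value, then $O(\varepsilon^{-2})$ gradients estimate the integral in \eqref{eq:rep} to within $\varepsilon\sup|\partial_iF|$ with constant probability.

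\vspace{2mm}
Nor do the results say that IG is the most informative explanation in every application. They identify what it costs to choose anything else. One must give up one of the five axioms, restrict the models, or accept approximation error. For a user who will do none of these, the special properties assumed in \cite{LR23} need no separate defense, since they all follow.

\appendix
\section*{Appendix}
We use the following standard consequence of Jensen's inequality twice. If random variables $Z_1,\dots,Z_R$ satisfy $\E e^{\lambda Z_r}\le e^{\lambda^2v/2}$ for all $\lambda>0$, then
\begin{equation}\label{eq:max}
\E\max_r Z_r\le\sqrt{2v\ln R}.
\end{equation}

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

\subsection{Setup}
Applying monotonicity in both directions gives a property we call \emph{marginality}: if $G-F$ does not vary in $x_i$ on $[x',\x]$, then $A_i(G)=A_i(F)$. In particular, only the values of $F$ on the box matter. A feature with $\x_j=x_j'$ receives $0$. In a polynomial model it can be replaced by its constant value and then deleted by dummy consistency. So for polynomial models we may assume that there is no such feature.

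We use the normalized coordinates $u_j=(x_j-x_j')/(\x_j-x_j')$ of the features with $\x_j\neq x_j'$. They turn the box into a unit cube. This is only a change of notation and does not use ASI. Monotonicity now says that $A_i(G)\ge A_i(F)$ whenever $G-F$ is non-decreasing in $u_i$ on the cube.

\begin{lemma}\label{lem:sparse}
Let $F=\sum_eF_e$, where each $e$ is a set of features, $F_e$ is a polynomial in the features of $e$, and two distinct sets share at most one feature. Then $A_i(F)=\sum_{e\ni i}A_i(F_e)$.
\end{lemma}
\begin{proof}
Let $S=\sum_{e\ni i}F_e$. By marginality, $A_i(F)=A_i(S)$. A feature $j\ne i$ lies in at most one set $e\ni i$, so marginality and dummy give $A_j(S)=\sum_{e\ni i}A_j(F_e)$. Sum this over $j\ne i$, and apply completeness to $S$ and to each $F_e$.
\end{proof}

Let $b^M_k(t)=\binom Mk t^k(1-t)^{M-k}$. A polynomial $D$ in $N$ variables, of degree at most $M$ in each, has a unique Bernstein expansion
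\[
D(u)=\sum_{z\in\{0,\dots,M\}^N}d(z)\prod_j b^M_{z_j}(u_j).
\]
We have $D(0)=d(0)$ and $D(1)=d(M,\dots,M)$. Writing $\mathbf e_i$ for the $i$th unit vector,
\begin{equation}\label{eq:bern}
\partial_iD(u)=M\sum_{z:\,z_i<M}\big(d(z+\mathbf e_i)-d(z)\big)\,b^{M-1}_{z_i}(u_i)\prod_{j\ne i}b^M_{z_j}(u_j).
\end{equation}
A \emph{lattice path} starts at $0$ and increases one coordinate by $1$ at each step. For a set $V$ of features, let $\pi_V(d)$ be the sum of the increments of $d$ over those steps of the path $\pi$ whose direction is in $V$.

\begin{lemma}\label{lem:path}
For every polynomial $F$ in the same $N$ variables,
\[
\sum_{i\in V}\big(A_i(F+D)-A_i(F)\big)\le\max_\pi\pi_V(d),
\]
where $\pi$ ranges over the lattice paths that end at $(M,\dots,M)$.
\end{lemma}
\begin{proof}
Let $k(z)$ be the maximum of $\pi_V(d)$ over paths that end at $z$, and let $K$ have Bernstein coefficients $k$. Extend an optimal path by one step. This shows that $k(z+\mathbf e_i)-k(z)$ is at least $d(z+\mathbf e_i)-d(z)$ for $i\in V$, and at least $0$ for $i\notin V$. By \eqref{eq:bern} and monotonicity, $A_i(F+K)\ge A_i(F+D)$ for $i\in V$, and $A_i(F+K)\ge A_i(F)$ for $i\notin V$. The sum in the lemma is therefore at most
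\[
\sum_{i=1}^N\big(A_i(F+K)-A_i(F)\big)=K(1)-K(0)=k(M,\dots,M).\qedhere
\]
\end{proof}

\subsection{Main Proof}
The counting step below is modeled on the proof that no ranking agrees with much more than half the arcs of a random tournament \cite{EM65}.

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
\emph{Step 1: additivity on polynomials.} For $n=1$ this follows from completeness, so let $n\ge2$. Fix $i$ and a polynomial $H$, and put $\Delta(P)=A_i(P+H)-A_i(P)$. We show that $\Delta(P)\le\Delta(Q)$ for all polynomials $P$ and $Q$. Then $\Delta$ is constant and equals $\Delta(0)=A_i(H)$, which is additivity.

Let $p\ge n$ be prime. Form a problem with $N=np$ features $(j,a)$, where $1\le j\le n$ and $a\in\mathbb Z_p$, listed in lexicographic order. Feature $(j,a)$ has baseline $x_j'$ and input $\x_j$. For $s,t\in\mathbb Z_p$ consider the set
\[
e=\{(j,\,s+jt):1\le j\le n\}.
\]
There are $p^2$ such sets, and any two share at most one feature. Let $P_e$ denote $P$ applied to the features of $e$. By dummy consistency, these features receive the attributions $A(P)$ in the model $P_e$. Let $V=\{(i,a):a\in\mathbb Z_p\}$. It meets each $e$ exactly once.

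Choose independent uniform signs $\xi_e\in\{-1,1\}$, and set
\[
F=\sum_{\xi_e=1}P_e+\sum_{\xi_e=-1}(Q+H)_e,\qquad D=\sum_e\xi_eH_e .
\]
Let $p_+$ and $p_-$ count the positive and the negative signs. Take $M\geq1$ at least the degree of $H$. Lemma~\ref{lem:sparse}, applied to $F$ and to $F+D$, and Lemma~\ref{lem:path} give
\begin{equation}\label{eq:key}
p_+\Delta(P)-p_-\Delta(Q)=\sum_{v\in V}\big(A_v(F+D)-A_v(F)\big)\le\max_\pi\pi_V(d).
\end{equation}

Let $h$ be the array of Bernstein coefficients of $H$. Since $\sum_kb^M_k=1$, we have $d(z)=\sum_e\xi_eh(z_e)$, where $z_e$ is the restriction of $z$ to $e$. Hence $\pi_V(d)=\sum_e\xi_ec_e(\pi)$, with coefficients $c_e(\pi)$ that do not depend on the signs. Only the $M$ steps in the direction $V\cap e$ contribute to $c_e(\pi)$. So $|c_e(\pi)|\le C:=2M\max|h|$, and $\E e^{\lambda\pi_V(d)}\le e^{\lambda^2C^2p^2/2}$. There are at most $N^{NM}$ paths. Taking expectations in \eqref{eq:key} and using \eqref{eq:max},
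\[
\frac{p^2}{2}\big(\Delta(P)-\Delta(Q)\big)\le Cp\sqrt{2npM\ln(np)} .
\]
Divide by $p^2$ and let $p\to\infty$ to obtain $\Delta(P)\le\Delta(Q)$.

\vspace{2mm}
\emph{Step 2: the measure.} For a polynomial $g$, let $I(g)=A_i(F)$, where $F$ is any polynomial with $\partial F/\partial u_i=g$. This is well defined by marginality. The functional $I$ is additive and monotone, and $I(c)=c$ for constants by dummy and completeness. Hence $|I(g)|$ is at most the maximum of $|g|$ on the cube, and $I$ is linear over $\R$. By the Weierstrass and Riesz theorems, $I(g)=\int g\,d\mu_i$ for a unique probability measure $\mu_i$ on the cube.

\vspace{2mm}
\emph{Step 3: other models.} Let $(\x,x',F)\in D_A$ be arbitrary, and regard $F$ as a function on the normalized cube. We claim that, for continuous $g_-$ and $g_+$,
\begin{equation}\label{eq:sandwich}
g_-\le\frac{\partial F}{\partial u_i}\le g_+\ \text{ Lebesgue-a.e.}\quad\Longrightarrow\quad\int g_-\,d\mu_i\le A_i(F)\le\int g_+\,d\mu_i .
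\end{equation}
Choose a polynomial $Q$ with $g_--\varepsilon\le\partial Q/\partial u_i\le g_-$. The Lipschitz function $F-Q$ is non-decreasing in $u_i$ on almost every line in that direction, and hence on every such line by continuity. So $A_i(F)\ge A_i(Q)\ge\int g_-\,d\mu_i-\varepsilon$. The upper bound is proved in the same way. If $F$ is $C^1$, take $g_\pm=\partial F/\partial u_i$ and return to the original coordinates to get \eqref{eq:rep}.
\end{proof}

\section{Proof of Theorem~\ref{thm:schedule}}\label{app:schedule}
For an admissible method, ASI shows that the measures $\mu_i$ on the normalized cube do not depend on the endpoints. From now on we take $\x=1$ and $x'=0$.

We use two forms of de Finetti's theorem. First, an infinite sequence in a Borel space that has the same law as each of its subsequences is exchangeable, and is conditionally i.i.d.\ \cite[Theorem 1.1]{Kal05}. Second, suppose the law of a real array $(T_{jk})_{j,k\ge1}$ is invariant under finite permutations within any one row. Then each row has a limiting empirical measure $\nu_j$, and given these measures the entries are independent with $T_{jk}\sim\nu_j$ \cite[Section 3]{Ald85}.

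\begin{lemma}\label{lem:exch}
Let $A$ be admissible. There are random variables $X_0,X_1,X_2,\dots$ in $[0,1]$, whose joint law is invariant under finite permutations of $X_1,X_2,\dots$, such that in each dimension $n$ the measure $\mu_i$ is the law of
\[
(X_1,\dots,X_{i-1},X_0,X_i,\dots,X_{n-1}).
\]
The variables $X_1,X_2,\dots$ are i.i.d.\ conditionally on a random probability measure $\Lambda$, which is their common conditional law.
\end{lemma}
\begin{proof}
By dummy consistency, deleting any coordinate $j\ge2$ maps the measure $\mu_1$ of dimension $n$ to the measure $\mu_1$ of dimension $n-1$. Kolmogorov's extension theorem gives a sequence $X_0,X_1,\dots$ with these finite-dimensional laws. The sequence of pairs $(X_0,X_j)_{j\ge1}$ has the same law as each of its subsequences. The first form of de Finetti's theorem then gives the invariance and, applied to $(X_j)_{j\ge1}$, the measure $\Lambda$.

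Now take any $i$ and a polynomial $F$. Insert an unused feature $x_0$ in front, and let $F'$ be $F$ with $x_i$ renamed $x_0$. The model $F+F'$ is symmetric in $x_0$ and $x_i$. Marginality and symmetry-preserving give
\[
A_i(F)=A_i(F+F')=A_0(F+F')=A_0(F').
\]
After $x_i$ is deleted from $F'$, the right side is an attribution to the first of $n$ features. This gives the stated law for $\mu_i$.
\end{proof}

\noindent In particular, permuting the features of a polynomial permutes its attributions.

\begin{proof}[Proof of Theorem~\ref{thm:schedule}]
Consider a monomial $x^m=\prod_jx_j^{m_j}$ with $m\ne0$. Given the schedules, let each feature $j$ draw $m_j$ independent times from $\nu_j$. Times of different features are almost surely distinct. If $m_i\ge1$, the latest time of feature $i$ has the law of $G_i^{-1}(s)$, where $s$ has density $m_is^{m_i-1}$ on $[0,1]$. So \eqref{eq:schedule} becomes
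\begin{equation}\label{eq:last}
A^\nu_i(x^m)=\Pr(\text{feature $i$ draws the latest time}).
\end{equation}
Both sides vanish if $m_i=0$.

\vspace{2mm}
(ii $\Rightarrow$ i) The probabilities in \eqref{eq:last} sum to $1$, which gives completeness by linearity. Monotonicity and ASI are clear from the definition. Symmetry-preserving and dummy consistency follow from exchangeability.

\vspace{2mm}
(i $\Rightarrow$ ii) We start from the flow description of discrete methods in \cite{Wan99,MV03}. Fix $M$ and take $n=M$. By \eqref{eq:rep} and \eqref{eq:bern}, there are weights $w(z,i)\ge0$ such that
\[
A_i(D)=\sum_{z:\,z_i<M}w(z,i)\big(d(z+\mathbf e_i)-d(z)\big)
\]
for all Bernstein coefficients $d$. Apply completeness with $d$ the indicator of a single grid point. It shows that $w$ is a unit flow from $0$ to $(M,\dots,M)$. The directed grid is acyclic, so this flow is an average of lattice paths. Thus there is a random path $\pi$ with $A_i(D)=\E\,\pi_{\{i\}}(d)$ for all $i$ and $D$.

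For each $j$ independently, label the $M$ steps in direction $j$ by $(j,1),\dots,(j,M)$ in uniformly random order. We call these labels row $j$. The path puts a random linear order $\prec$ on all labels. Let $R_m=\{(j,k):k\le m_j\}$, where $m\neq0$ and all $m_j\le M$. The Bernstein coefficient of $x^m$ at $z$ is $\prod_j\binom{z_j}{m_j}/\binom M{m_j}$. For a path through $z$, this is the probability that all of $R_m$ has appeared on reaching $z$. Therefore
\begin{equation}\label{eq:order}
A_i(x^m)=\Pr(\text{the last element of $R_m$ lies in row $i$}).
\end{equation}
The law of $\prec$ is invariant under permutations within each row. By Lemma~\ref{lem:exch} we may also permute the rows uniformly at random without affecting \eqref{eq:order}. Let $M\to\infty$ along a subsequence on which all finite restrictions of $\prec$ converge in law. We obtain a random linear order on $\N\times\N$ that is invariant under finite permutations of both kinds. By dummy consistency it satisfies \eqref{eq:order} for all $m\ne0$.

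Define
\[
T_{jk}=\lim_{N\to\infty}\frac1N\#\{l\le N:(l,1)\prec(j,k)\}.
\]
The limit exists almost surely, because the indicators with $l\ne j$ are exchangeable. It is unaffected by changing finitely many of the reference labels $(l,1)$, so the array $T$ inherits both invariances. The order restricted to the labels $(l,1)$ is uniform on each finite subset, so it has the law of the order of i.i.d.\ uniform variables. Hence the $T_{l1}$ are i.i.d.\ uniform. By invariance, $T_{jk}\ne T_{j'k'}$ almost surely whenever $j\ne j'$. Since $T$ is non-decreasing along $\prec$, labels in different rows are ordered by their values of $T$.

The second form of de Finetti's theorem gives measures $\nu_j$ from which the rows are drawn. They are exchangeable, because the rows are. They share no atoms, because $\Pr(T_{11}=T_{21})=0$. Comparing \eqref{eq:last} with \eqref{eq:order} shows that $A=A^\nu$ on polynomials. Both methods have the form \eqref{eq:rep}, so they agree on $C^1$ models.
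\end{proof}

\section{Proof of Theorem~\ref{thm:monomial}}\label{app:monomial}
The next lemma holds in a fixed dimension. Write $\E_i$ for expectation under $\mu_i$.

\begin{lemma}\label{lem:moments}
Let $n\ge3$. Suppose that, on polynomials, $A_i(F)=\E_i\,\partial_iF$ for probability measures $\mu_i$ on $[0,1]^n$, and that $A$ satisfies completeness and symmetry-preserving. Then, for each $i$:
\begin{enumerate}
\item[(a)] $x_i$ is uniform on $[0,1]$ under $\mu_i$.
\item[(b)] $\E_i\prod_{j\in S}x_j=1/(|S|+1)$ whenever $i\notin S$.
\item[(c)] $\E_i(x_j-x_k)^2=\sigma^2$ for all $j\ne k$, including the case $i\in\{j,k\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Completeness for $x_i^r$ gives $\E_i\,x_i^{r-1}=1/r$ for all $r\ge1$, which proves (a). The features of $x_i\prod_{j\in S}x_j$ share its value equally, which proves (b).

Let $\theta_{ij}=A_i(x_ix_j^2)$, and let $i,j,k$ be distinct. Symmetry-preserving for $(x_i+x_k)x_j^2$ gives $\theta_{ij}=\theta_{kj}$. For $x_i(x_j^2+x_k^2)$ it gives $1-\theta_{ij}=1-\theta_{ik}$. So every $\theta_{ij}$ equals $\theta$. It follows that
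\[
\E_i\,x_j^2=\theta,\qquad 2\,\E_i\,x_ix_j=A_i(x_i^2x_j)=1-\theta,\qquad \E_i\,x_i^2=\E_i\,x_jx_k=\tfrac13 .
\]
Both $\E_i(x_j-x_k)^2$ and $\E_i(x_i-x_j)^2$ therefore equal $2\theta-2/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:monomial}]
By Lemmas~\ref{lem:exch} and~\ref{lem:moments},
\[
2\theta-\tfrac23=\E(X_0-X_1)^2\ge0,\qquad\theta=\E X_1^2\le\E X_1=\tfrac12 .
\]
Direct calculation gives $\theta=1/3$ for IG and $\theta=1/2$ for the Shapley value.

Suppose $\theta=1/3$. Then $X_j=X_0$ almost surely for all $j$, so each $\mu_i$ is uniform on the diagonal. Take any triple in $D_A$, in normalized coordinates, and let $L$ be a Lipschitz constant of $F$ on the cube. By regularity, $F$ is $C^1$ on an open set $U$ with $\mu_i(U)=1$. Choose a continuous $\chi$ with values in $[0,1]$, compact support in $U$, and $\int\chi\,d\mu_i\ge1-\varepsilon$. The functions $g_\pm=\chi\,\partial_iF\pm(1-\chi)L$ are continuous, and \eqref{eq:sandwich} applies to them. Both $A_i(F)$ and $\IG_i(F)$ lie between $\int g_-\,d\mu_i$ and $\int g_+\,d\mu_i$, and these differ by at most $2L\varepsilon$. Hence $A=\IG$.

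Suppose $\theta=1/2$. Then $X_j\in\{0,1\}$ almost surely for $j\ge1$. So $A_i(x^m)$ depends only on $m_i$ and on the number $r$ of other nonzero exponents. In $x_1^kx_2\cdots x_{r+1}$ with $k\geq1$, each of the last $r$ features receives $1/(r+1)$, as it does for $k=1$. By completeness, so does the first. Thus $A$ splits each monomial equally among its features, as the Shapley value does. By \eqref{eq:rep}, the two methods agree on $C^1$ models.
\end{proof}

\section{Proof of Theorem~\ref{thm:dichotomy}}\label{app:dichotomy}

\subsection{Computing IG}
For a formula $F$, the restriction of $\partial_iF$ to the segment is a polynomial in $t$. Its degree and the bit length of its coefficients are polynomial in the input size. It can be computed gate by gate and integrated exactly.

For networks we follow \cite{ST19}. Cut the segment, one layer at a time, into intervals inside which each pre-activation is affine and is positive, negative, or identically zero. Width $w$ and depth $L$ give at most $(w+1)^L$ intervals, with rational endpoints of polynomial bit length. In the three cases, a one-sided derivative $v$ in direction $\mathbf e_i$ passes through the ReLU as $v$, $0$, or $\max(v,0)$. So the one-sided derivative of $F$ is constant inside each interval and is found by one forward pass. On a regular triple it equals $\partial_iF$ for almost every $t$, and $\IG_i$ is a sum over the intervals.

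\vspace{2mm}
In the rest of this appendix $A\ne\IG$, so $\sigma>0$ by Theorem~\ref{thm:monomial}. The reductions use a few rational constants that depend only on $A$.

\subsection{Hardness on Products of Linear Forms}
\begin{proof}[Proof of i]
We reduce from the permanent of an $m\times m$ matrix $B$ with entries in $\{0,1\}$, which is \#P-hard \cite{Val79}. The cancellation is the one behind Glynn's formula \cite{Gly10}. Take $n=2m+1$, put $y_k=x_{2k}-x_{2k+1}$, and define
\[
F_B(x)=x_1\prod_{k=1}^my_k\;\prod_{j=1}^m\Big(\sum_{k=1}^mB_{jk}y_k\Big).
\]
Expanding over all maps $f$ from $\{1,\dots,m\}$ to itself,
\[
A_1(F_B)=\sum_f\Big(\prod_jB_{j,f(j)}\Big)\,\E_1\prod_ky_k^{\,1+|f^{-1}(k)|}.
\]
Suppose $f$ omits a value $k$. Swapping $x_{2k}$ and $x_{2k+1}$ negates the last product and preserves $\mu_1$, by Lemma~\ref{lem:exch}. So the term vanishes. Only permutations remain, and
\[
A_1(F_B)=\kappa\operatorname{per}(B),\qquad\kappa=\E_1\prod_ky_k^2 .
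\]
Given $\Lambda$, the $y_k$ are independent with second moment $2\operatorname{Var}\Lambda$. By Jensen's inequality and Lemma~\ref{lem:moments}(c),
\[
\kappa=\E\big[(2\operatorname{Var}\Lambda)^m\big]\ge\sigma^{2m}.
\]
Taking $B$ to be the identity matrix yields $\kappa$ itself. Compute $A_1(F_B)$ and $\kappa$ with error $\delta<\sigma^{2m}/(8\,m!)$, which takes $O(m\log m)$ bits. The quotient of the estimates differs from $\operatorname{per}(B)$ by at most $2\delta(1+m!)/\kappa<1/2$. Rounding recovers the permanent.
\end{proof}

\subsection{Hardness on ReLU Networks}
On non-smooth models we know only that $A$ is monotone. We therefore work through \eqref{eq:sandwich}, and allow $\mu_1$ to put mass on the kinks of the network.

\begin{proof}[Proof of ii]
\emph{Step 1: encoding bits.} Since $\E[2\operatorname{Var}\Lambda]=\sigma^2>0$, the support of $\Lambda$ has two distinct points with positive probability. For rationals $\alpha<\beta$ and $s\in\{0,1\}$, let
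\[
I_s=\Big\{t:\Big|\frac{t-\alpha}{\beta-\alpha}-s\Big|<\frac1{20}\Big\}.
\]
Any two points $t_0<t_1$ lie in $I_0$ and $I_1$ respectively for some such pair, and there are countably many pairs. So we can fix $\alpha$, $\beta$ and a rational $\eta>0$ such that, with probability at least $\eta$, both $\Lambda(I_0)$ and $\Lambda(I_1)$ are at least $\eta$. For every $s\in\{0,1\}^N$, it follows that
\begin{equation}\label{eq:bits}
\Pr(X_j\in I_{s_j}\text{ for }1\le j\le N)\ge\eta^{N+1}.
\end{equation}

\emph{Step 2: the network.} Let $\varphi$ be a CNF formula with $N\ge2$ variables, at most three literals per clause, and $\#\varphi$ satisfying assignments. Deciding whether $\#\varphi>0$ is NP-hard, and computing $\#\varphi$ is \#P-hard. We may assume that $N$ is even and that every satisfying assignment has exactly $N/2$ ones. To arrange this, add for each variable $v$ a new variable $v'$ and the clauses $v\vee v'$ and $\neg v\vee\neg v'$. This preserves $\#\varphi$.

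Take $n=N+1$ and $z_j=(x_{j+1}-\alpha)/(\beta-\alpha)$. For a literal $\ell$ on variable $j$, let $\ell(z)$ be $z_j$ if the literal is positive and $1-z_j$ if it is negated. Let $J_s=[s-\frac1{20},s+\frac1{20}]$, and let $\rho(t)$ be the distance from $t$ to $J_0\cup J_1$. Explicitly,
\[
\rho(t)=\ReLU(-t-\tfrac1{20})+\ReLU(t-\tfrac1{20})-2\,\ReLU(t-\tfrac12)+\ReLU(t-\tfrac{19}{20})+\ReLU(t-\tfrac{21}{20}).
\]
For rational $b\in[\frac12,1]$ define
\[
F_{\varphi,b}(x)=\ReLU\Big(b+\ReLU(x_1)-40\sum_{j}\rho(z_j)-10\sum_{C}\ReLU\big(\tfrac12-\textstyle\sum_{\ell\in C}\ell(z)\big)\Big),
\]
where $C$ runs over the clauses. This network has two hidden layers.

Suppose $x$ is in the cube and $F_{\varphi,b}(x)>0$. Since $b+x_1\le2$, each $\rho(z_j)$ is below $1/20$. So there is a unique $s\in\{0,1\}^N$ with $|z_j-s_j|<1/10$ for all $j$. At any point this close to $s$, a clause satisfied by $s$ subtracts $0$, and a clause violated by $s$ subtracts more than $2$. Hence, on the cube,
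\[
F_{\varphi,b}=\sum_{s\text{ satisfies }\varphi}\ReLU(b-W_s),\qquad W_s(x)=40\sum_j\operatorname{dist}(z_j,J_{s_j})-x_1 .
\]
Within the cube, the closed sets $\{W_s\le b\}$ in this sum are disjoint. They avoid the diagonal, because no satisfying $s$ is constant. So the network vanishes near the diagonal, and the triple is regular.

\vspace{2mm}
\emph{Step 3: the attribution.} Almost everywhere in the cube, $\partial_1F_{\varphi,b}$ lies between the indicator of the relatively open set $\bigcup_s\{W_s<b\}$ and the indicator of the closed set $\bigcup_s\{W_s\le b\}$. The first indicator is an increasing limit of continuous functions, and the second is a decreasing limit of continuous functions. By Lemma~\ref{lem:exch}, the law of $W_s$ under $\mu_1$ is the same for all $s$ with $N/2$ ones. Let $W$ have this law. Then \eqref{eq:sandwich} gives
\begin{equation}\label{eq:count}
\#\varphi\cdot\Pr(W<b)\;\le\;A_1(F_{\varphi,b})\;\le\;\#\varphi\cdot\Pr(W\le b).
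\end{equation}
By \eqref{eq:bits}, $\Pr(W<b)\ge\Pr(W\le0)\ge\eta^{N+1}$. So $A_1(F_{\varphi,1})\ne0$ exactly when $\varphi$ is satisfiable. The parameters of $F_{\varphi,1}$ lie in a finite set determined by $\alpha$ and $\beta$. This proves the NP-hardness claim.

\vspace{2mm}
\emph{Step 4: counting.} We find a value of $b$ at which $W$ has almost no mass. Let $\psi$ consist of $N$ unit clauses that force one assignment with $N/2$ ones, and put $h(b)=A_1(F_{\psi,b})$. By \eqref{eq:count}, $\Pr(W<b)\le h(b)\le\Pr(W\le b)$. Thus $h$ is non-decreasing, with values in $[\eta^{N+1},1]$.

Bisect $[\frac12,1]$ for $r$ rounds, computing $h$ with error at most $\delta$. In each round keep the half on which the estimated increase of $h$ is smaller. A true increase of $\omega$ becomes at most $\omega/2+3\delta$. So the final interval $[b_1,b_2]$ has $h(b_2)-h(b_1)\le2^{-r}+6\delta$. At its midpoint $b$,
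\[
h(b_1)\le\Pr(W<b)\le\Pr(W\le b)\le h(b_2).
\]
With \eqref{eq:count}, this gives
\[
0\le\frac{A_1(F_{\varphi,b})}{h(b_1)}-\#\varphi\le\frac{2^N(2^{-r}+6\delta)}{\eta^{N+1}} .
\]
Take $r=cN$ and $\delta=2^{-cN}$, for a large integer $c$ that depends on $\eta$. Then the right side is below $1/4$. Replacing $A_1(F_{\varphi,b})$ and $h(b_1)$ by estimates with error $\delta$ changes the quotient by less than $1/4$. Rounding gives $\#\varphi$.
\end{proof}

\section{Proof of Theorem~\ref{thm:query}}\label{app:query}
The lower bound uses a model that vanishes on a convex hull built from the query points, an idea from numerical integration \cite{HNUW14}. The concentration step is Azuma's argument for multiplicative systems \cite{Azu67}.

\begin{proof}
\emph{Step 1: the measures.} Suppose $F$ is $C^1$ and $\partial_iF\ge0$ on the cube. For large $c$, the model $F+c\sum_{j\ne i}x_j$ is non-decreasing in every feature. So $A_i(F)\ge0$ by NDP, linearity and dummy. Thus $A$ is monotone as well as linear. Steps 2 and 3 of the proof of Theorem~\ref{thm:linear} give probability measures with $A_i(F)=\E_i\,\partial_iF$ for all $C^1$ models, and Lemma~\ref{lem:moments} applies.

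\vspace{2mm}
\emph{Step 2: the first inequality.} By Lemma~\ref{lem:moments}(a), $\IG_i(F)=\E_i\,(\partial_iF)(x_i,\dots,x_i)$. For $F\in\mathcal S_n$, part (c) of the lemma gives
\[
|A_i(F)-\IG_i(F)|\le\E_i\Big(\frac1n\sum_j(x_j-x_i)^2\Big)^{1/2}\le\sigma .
\]

\emph{Step 3: a model the algorithm cannot see.} Let $m=\lfloor(n-1)/2\rfloor$, so that $n\le4m$. Define the linear map $y:\R^n\to\R^m$ by $y_k=x_{2k}-x_{2k+1}$. It has operator norm $\sqrt2$ and sends the cube into $[-1,1]^m$. Run the algorithm on the zero model. Adding queries if necessary, let its query points be $z^1,\dots,z^q$. Let $K$ be the convex hull of the points $w^r=y(z^r)$, and put
\[
g(x)=\frac1m\operatorname{dist}\big(y(x),K\big)^2,\qquad G(x)=x_1\,g(x).
\]
The squared Euclidean distance to $K$ has gradient $2(y-\Pi y)$, where $\Pi$ is the projection onto $K$, and the map $y\mapsto y-\Pi y$ is $1$-Lipschitz. On the cube the distance is at most $2\sqrt m$. So $\|\nabla g\|_2\le4\sqrt{2/m}\le12/\sqrt n$ there, and $\nabla g$ is Lipschitz with constant $4/m\le16/n$.

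We have $\partial_1G=g$, and $\partial_jG=x_1\partial_jg$ for $j\ne1$. On the cube, each of these has Euclidean Lipschitz constant at most $12/\sqrt n+16/n\le22/\sqrt n$. Hence both $G/22$ and $-G/22$ belong to $\mathcal S_n$. Their values and gradients vanish at every $z^r$, so the algorithm makes the same queries and gives the same answer for both. Therefore
\begin{equation}\label{eq:fool}
22\,\varepsilon\ge A_1(G)=\E_1\,g .
\end{equation}

\emph{Step 4: its attribution is large.} Let $S\subseteq\{1,\dots,m\}$ be nonempty. The product $\prod_{k\in S}y_k$ is a combination of multilinear monomials of degree $|S|$ that omit $x_1$, and its coefficients sum to $0$. By Lemma~\ref{lem:moments}(b), $\E_1\prod_{k\in S}y_k=0$. By convexity, $e^{at}\le\cosh a+t\sinh a$ for $|t|\le1$. So for $w\in[-1,1]^m$,
\[
\E_1\,e^{\lambda\langle y,w\rangle}\le\E_1\prod_k\big(\cosh(\lambda w_k)+y_k\sinh(\lambda w_k)\big)=\prod_k\cosh(\lambda w_k)\le e^{\lambda^2m/2}.
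\]
By \eqref{eq:max}, $\E_1\max_r\langle y,w^r\rangle\le\sqrt{2m\ln q}$. A linear function attains its maximum over $K$ at one of the $w^r$, so
\[
\operatorname{dist}(y,K)^2\ge\|y\|_2^2-2\max_r\langle y,w^r\rangle .
\]
Finally, $\E_1\|y\|_2^2=m\sigma^2$ by Lemma~\ref{lem:moments}(c). Hence
\[
\E_1\,g\ge\sigma^2-2\sqrt{\frac{2\ln q}m}\ge\sigma^2-6\sqrt{\frac{\ln q}n}.
\]
Combining this with \eqref{eq:fool} proves the second inequality.
\end{proof}

\end{document}
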